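# Sharp Regret Rates and a Universal Barrier for Proper-Score Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-Utility-Sensitive Active Learning (DUSAL) chooses labels by the expected improvement of a strictly proper score built from a utility table. Its convergence theorem requires a finite model and a progress hypothesis, and gives no rate. We determine its worst-case decision regret for arbitrary priors and any finite decision problem, under local regularity of dimension $\nu$ and a margin condition of exponent $\alpha$. For $\alpha<1$, the Brier score and DUSAL-Soft have regret of order $n^{-(1+\alpha)/(2+\nu)}$, whereas DUSAL-Hard has the slower order $n^{-(1+\alpha)/(3+\nu-\alpha)}$. We then determine the best rate over all strictly proper scores. No score has worst-case regret of smaller order than $n^{-(4+\nu)/(4+2\nu)}$, however large the margin. Scores therefore fall polynomially short of unrestricted active learning exactly when $\alpha>(2+\nu)^2/(8+3\nu)$. A mixture of softened Bayes values attains the best score rate on both sides of this threshold. Away from critical values of $\alpha$, the bounds for scores match up to constants.

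## 1 Introduction

A Bayesian learner can value a label by how much it is expected to improve a proper score on the deployment population. This is the Bayesian Estimate of Mean Proper Scores (BEMPS) of Tan et al. (2021). Anonymous (2027) makes the score sensitive to decisions: DUSAL-Hard adds the Bayes value of a utility table to the score's potential, and DUSAL-Soft adds a smoothed version.

Theorem 4 of that paper proves that predictions converge and decision regret vanishes. It assumes finite input and parameter spaces, and it assumes that an informative candidate exists whenever uncertainty remains. Rates, a label-complexity benefit from utility information, and convergence of the batch rule DUSAL-Div are left open.

We ask how fast these rules learn, and how fast any rule of this kind can learn. Our contributions are:

1. **Exact rates for DUSAL.** Theorem 1 gives matching upper and lower bounds for Hard, Soft and their quadratic base. When deployment inputs can be queried, neither finiteness nor a progress hypothesis is needed. Hard never improves the worst-case rate of its base, and for $\alpha<1$ it is polynomially slower.
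2. **The best rate of any proper score.** Theorem 2 gives a lower bound common to all strictly proper scores, with a constant that does not depend on the score. Theorem 3 constructs a utility-derived score with the optimal exponent. It is polynomially faster than Hard, Soft and the base whenever $0<\alpha<1+\nu/2$.
3. **Batch convergence.** Proposition 2 proves that DUSAL-Div converges for batches of at least two, provided its clustering is stable under single transfers.

## 2 Related Work

**Convergence of one-step acquisition.** Expected error reduction goes back to Roy & McCallum (2001). Zhao et al. (2021) smooth it by log-sum-exp, and Tan et al. (2021) use strictly proper scores. Both prove asymptotic convergence on finite input spaces. The logarithmic score gives expected predictive information gain (EPIG; Bickford Smith et al., 2023), and Huang et al. (2026) derive acquisitions from general losses. Bect et al. (2019) prove consistency for Gaussian processes through the supermartingale property that we also use.

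**Finite-sample guarantees and failures of myopia.** Tosh et al. (2022) bound label complexity under a splitting condition. Mussmann (2026) finds the approximation ratio of greedy design in Bayesian linear regression, and Takeno (2026) bounds the regret of a regularized one-step rule for Gaussian process optimization. Myopic value of information is known to undervalue weak observations (Frazier & Powell, 2010), and particular greedy criteria can be far from optimal (Golovin et al., 2010). Theorem 2 treats all strictly proper scores at once. Our covariance bound is in the spirit of Russo & Van Roy (2016), and the recursion in Lemma 3 is familiar from greedy approximation (Barron et al., 2008).

**Margin conditions.** For Hölder classes, the passive exponent $(1+\alpha)/(2+\nu)$ is due to Audibert & Tsybakov (2007). The active exponent $(1+\alpha)/(2+\nu-\alpha)$ is due to Minsker (2012); see also Locatelli et al. (2017). Their active algorithms eliminate regions using confidence bounds. We adapt their upper and lower bound arguments to obtain a benchmark for our model class. Ties count as zero margin here, a convention whose importance is shown by Kpotufe et al. (2022).

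**Tailored scores.** Building proper scores as mixtures of simpler decision problems, with weight near a relevant threshold, is classical (Schervish, 1989; Buja et al., 2005; Johnstone et al., 2011). We identify weights that are rate-optimal for acquisition.

## 3 Regret Rates of Proper-Score Active Learning

Let $\mathcal X$ and $\Theta$ be standard Borel spaces. A *model* consists of a prior $\pi$ on $\Theta$, a deployment distribution $\mu$ on $\mathcal X$, and label distributions $p_\theta^x$ on $\{1,\dots,K\}$. The parameter is drawn from $\pi$. Any input may be queried, repeatedly if desired, and labels are conditionally independent given $\theta$. Policies use past labels and independent randomization. Updating is exact, and $p_n^z$ denotes the posterior predictive at $z$ after $n$ labels. All sets and suprema below are assumed measurable.

Let $u_1,\dots,u_M$, with $M\ge2$, be DUSAL's normalized effective utility rows. We use only two properties: each row is uniquely optimal somewhere in the interior of the simplex, and $\|u_a\|_\infty,\|u_a-u_b\|_\infty\le1$. Put
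$$V_0(p)=\max_a u_a^\top p,\qquad V_t(p)=t\log\sum_a e^{u_a^\top p/t}\quad(t>0).$$
The *gap* of action $a$ is $V_0(p)-u_a^\top p$. The *margin* is $\operatorname{mar}(p)=\max_a\min_{b\ne a}(u_a-u_b)^\top p$. Both lie in $[0,1]$ and are 1-Lipschitz for $\|\cdot\|_1$.

### 3.1 Potentials and greedy acquisition

For a convex potential $F$, define its dispersion and the gain from querying $x$ by
$$\mathcal V_n^F=\int\{\mathbb E_nF(p_\theta^z)-F(p_n^z)\}\,d\mu(z),\qquad 
\Delta_n^F(x)=\int\{\mathbb E_nF(P_x^z)-F(p_n^z)\}\,d\mu(z).$$
Here $\mathbb E_n$ is posterior expectation and $P_x^z$ is the predictive after one more label at $x$. Both quantities are nonnegative and linear in $F$. By the tower property,
$$\mathbb E_n[\mathcal V_{n+1}^F\mid x_n]=\mathcal V_n^F-\Delta_n^F(x_n).\tag{1}$$
The expected normalized decision regret of the posterior Bayes action is $R_n=\mathbb E\,\mathcal V_n^{V_0}$. By (1), it is nonincreasing.

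Strictly proper scores correspond to strictly convex potentials $G$. Fix $\beta\in(0,1]$. A policy is *$G$-greedy* if $\Delta_n^G(x_n)\ge\beta\sup_x\Delta_n^G(x)$ in every round. With $H(p)=\|p\|_2^2/2$, the potentials of BEMPS, Hard and Soft are, respectively,
$$H,\qquad H+\lambda V_0,\qquad H+\lambda V_\tau .$$

### 3.2 Model classes and exponents

**Assumption 1 (Local regularity and margin).** Let $N,A\ge1$ and $\nu,\alpha\ge0$. Write $B_r(z)=\{x:\sup_\theta\|p_\theta^x-p_\theta^z\|_1\le r\}$.

(i) For all $z$ in a set $\mathcal X_0$ of full measure and all $r\in(0,1]$, $\ \mu(B_r(z))\ge r^\nu/N$.

(ii) For all $\theta$ and $t>0$, $\ \mu\{z:\operatorname{mar}(p_\theta^z)\le t\}\le At^\alpha$.

No further condition is placed on the prior. Every finite reference cohort satisfies (i) with $\nu=0$ and $1/N$ its smallest weight. Uniformly $\zeta$-Hölder models on $[0,1]^D$, with $\zeta\le1$ and a density bounded below, satisfy it with $\nu=D/\zeta$. Condition (ii) is vacuous when $\alpha=0$.

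Set $k=n/N$. Positive constants $c,C$ may depend on the utility table, on $A,\alpha,\nu,\beta$, and on fixed score parameters. They never depend on $n$, $N$ or the model. In lower bounds, $A$ is at least a constant determined by the table and $\alpha$.

We say that $G$ **has exponent $e$** if both of the following hold.

- For all $n\ge N$, every $G$-greedy policy has $R_n\le Ck^{-e}$ on every model satisfying Assumption 1.
- Whenever $k\ge C$ and $N\ge Ck^{(\alpha-\nu)_+}$, there is a finite model satisfying Assumption 1 on which every $G$-greedy policy has $R_n\ge ck^{-e}$.

For $\alpha\le\nu$, the second condition allows $N$ to be a constant. For $\alpha>\nu$ we let $N$ grow, because Assumption 1 then keeps all margins on $\mathcal X_0$ above $cN^{-1/(\alpha-\nu)}$.

Two numbers govern the results:
$$e_\star=\frac{4+\nu}{4+2\nu},\qquad \alpha_\star=\frac{(2+\nu)^2}{8+3\nu},\qquad\text{related by}\quad \frac{1+\alpha_\star}{2+\nu-\alpha_\star}=e_\star .$$

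### 3.3 Exact rates for Hard and Soft

**Theorem 1 (Rates of DUSAL).** *Fix $\lambda,\tau>0$ and let $\alpha\ne1+\nu/2$. BEMPS and Soft have exponent*
$$\min\Big\{\frac{1+\alpha}{2+\nu},\,e_\star\Big\},$$
*and Hard has exponent*
$$\min\Big\{\frac{1+\alpha}{2+\nu+(1-\alpha)_+},\,e_\star\Big\}.$$
*For $\alpha<1$, both bounds for Hard hold uniformly in $\lambda\in[0,1]$ with $k^{-e}$ replaced by*
$$k^{-\frac{1+\alpha}{2+\nu}}+(\lambda/k)^{\frac{1+\alpha}{3+\nu-\alpha}}.\tag{2}$$
*The BEMPS lower bound holds for Hard uniformly in $\lambda\ge0$. All these lower bounds remain valid if $H$ is replaced by a base that is $C^2$ with positive definite Hessian in the interior of the simplex.*

The proof is in Appendices A.3 and B.3. On a uniform cohort of $N$ points, with no margin condition, the guarantees are $(N/n)^{1/2}$ for BEMPS and $(N/n)^{1/3}$ for Hard.

Theorem 2 of Anonymous (2027) shows that a convex augmentation whose divergence is a multiple of decision regret must be a multiple of $V_0$ plus an affine function. The slowdown for $\alpha<1$ thus affects every nontrivial exact-regret augmentation of such a base, including the logarithmic score.

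**Corollary 1 (Convergence without a progress hypothesis).** *Under Assumption 1(i), greedy BEMPS, Hard and Soft satisfy the following almost surely. The dispersion $\mathcal V_n^G$ tends to zero. For $\mu$-almost every $z$, $p_n^z\to p_\theta^z$, the score divergence and the regret tend to zero, and a unique Bayes action is eventually selected. The same holds conditionally on $\theta=\theta^\star$ for each atom $\theta^\star$ of $\pi$, and the conditional expected regret is at most $R_n/\pi(\theta^\star)$.*

### 3.4 The best rate of any strictly proper score

The exponents in Theorem 1 stop improving at $e_\star$. This ceiling cannot be lifted by changing the score.

**Theorem 2 (Universal barrier).** *There are constants $c,C$, depending only on the utility table, $\nu$ and $\beta$, with the following property. Let $N\ge4$ and $k\ge C$, and let $G$ be any potential that is finite and strictly convex in the interior of the simplex. Then there is a finite model on which every $G$-greedy policy has*
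$$R_n\ge c\,k^{-e_\star}.$$
*The model satisfies Assumption 1 for every $\alpha$. All its margins and label probabilities are at least $c$.*

The potential may be chosen with knowledge of $n,N,\nu,\alpha$ and the utilities. The theorem covers EPIG and every tuning of Hard and Soft. Its proof is in Appendix B.2.

To match the bound, let $\mathbb T=\{1,\frac12,\frac14,\dots\}$ and define the potential *Mix* by
$$G_{\gamma,\tau_0}=H+\sum_{t\in\mathbb T,\ t\ge\tau_0}t^{1-\gamma}V_t .\tag{3}$$
The cutoff $\tau_0=0$ is allowed when $\gamma<1$. Mix is strictly convex and depends on the table only through its normalized effective rows. Put
$$\kappa=\frac{2+\nu-\gamma}{2},\qquad \omega=\frac{\gamma(2+\nu)}{4+\nu},\qquad \gamma_\star=\frac{(2+\nu)(4+\nu)}{8+3\nu}\ge1 .\tag{4}$$
For $\gamma\le\gamma_\star$ we have $\omega\le\alpha_\star\le\kappa$, with equalities at $\gamma=\gamma_\star$.

**Theorem 3 (Optimal score rate).** *Let $\alpha\ne\alpha_\star$. Choose $\gamma\in(0,\gamma_\star]\setminus\{1\}$ such that $\alpha\notin[\omega,\kappa]$; every $\gamma$ just below $\gamma_\star$ qualifies. With a cutoff depending on $k$, or with $\tau_0=0$ if $\gamma<1$, Mix has exponent*
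$$e_{\rm opt}=\begin{cases}\dfrac{1+\alpha}{2+\nu-\alpha},&\alpha<\alpha_\star,\\[2mm] e_\star,&\alpha>\alpha_\star.\end{cases}$$
*The lower bound holds for every strictly proper score. When $\alpha<\alpha_\star$, it holds for every policy.*

The proof is in Appendices A.3 and B.3. When $\nu=0$, one fixed score $G_{\gamma,0}$ with $\gamma<1$ is optimal among scores for all budgets and all $\alpha\notin[\gamma/2,1-\gamma/2]$.

At the values of $\alpha$ excluded in Theorems 1 and 3, the lower bounds still hold. The upper bounds hold there with any smaller exponent, because the model classes are nested in $\alpha$.

For comparison, the elimination strategy of Minsker (2012) and Locatelli et al. (2017) extends to our class (Appendix C.1).

**Proposition 1 (Unrestricted benchmark).** *For $\alpha<2+\nu$ and $n\ge2$, some policy has $R_n\le C(N\log n/n)^{(1+\alpha)/(2+\nu-\alpha)}$ under Assumption 1.*

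This exponent exceeds $e_\star$ precisely when $\alpha>\alpha_\star$. Hence $\alpha_\star$ is the exact threshold beyond which every proper score is polynomially suboptimal.

**Table 1:** Regret exponents for $\nu=0$. Larger is faster.

| Rule | $\alpha=0$ | $\alpha=1/4$ | $\alpha=3/4$ | $\alpha=3/2$ |
|---|---|---|---|---|
| Hard | $1/3$ | $5/11$ | $7/9$ | $1$ |
| BEMPS, Soft | $1/2$ | $5/8$ | $7/8$ | $1$ |
| Mix (best score) | $1/2$ | $5/7$ | $1$ | $1$ |
| Elimination, up to logarithms | $1/2$ | $5/7$ | $7/5$ | $5$ |

### 3.5 Batch selection

Let $\mathcal X$ have $P$ elements, with every positive deployment weight at least $1/N$. DUSAL-Div represents $x$ by the vector whose $z$-coordinate is $\sqrt{\mu(z)}$ times the integrand of $\Delta_n^G(x)$. It partitions these vectors into $b$ nonempty clusters and queries the member nearest each centroid. Call a partition *stable* if moving one point to another cluster cannot lower the within-cluster sum of squares. Optimal partitions are stable, as are the outputs of Hartigan's method (Telgarsky & Vattani, 2010).

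**Proposition 2 (Convergence of Div).** *If $b\ge2$ and the partitions are stable, each batch contains an input whose gain is at least $(2P^2\sqrt N)^{-1}$ times the maximum. Corollary 1 and the upper bounds of Theorems 1 and 3 then hold with this value of $\beta$ and with $n$ counting rounds. For $b=1$, Div can fail to converge.*

The proof is in Appendix C.2.

## 4 Controlled Decision Problems

The lower bounds come from explicit finite models. We describe the two main mechanisms here and verify them in Appendix B.

**Hard waits for rare decisive labels.** Take $\nu=\alpha=0$ and an input lying at distance $\varepsilon$ from a decision boundary, on an unknown side. One direct label cannot change the action, so its gain per unit mass is of order $\varepsilon^4$. Now add an auxiliary test that reveals the unlikely side with probability of order $\varepsilon^3$. Hard prefers this test and spends about $\varepsilon^{-3}$ labels on it, where $\varepsilon^{-2}$ direct labels would have been informative.

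**Scores overlook rare costly errors.** One group of inputs has a known best action but slightly uncertain probabilities. A second group has a small probability of needing a different action. A score sees only how one label moves the predictive, and both movements are small. We place the second group where the potential has least curvature. The first group then absorbs the whole budget.

## 5 Limitations and Conclusion

Utility information can reduce worst-case label complexity, but the outcome depends on how it enters the score. Adding the Bayes value never helps and can cost a polynomial factor. Smoothing at one fixed temperature leaves the exponent unchanged. Mixing temperatures attains the best exponent available to any strictly proper score, and that exponent is capped at $e_\star$.

The bounds concern prior-averaged regret under exact updating and a correct model. They are worst-case statements, so Hard can still win on particular problems. Access to deployment inputs replaces the progress hypothesis of Anonymous (2027), and pools without that access are not covered. The lower-bound models depend on the budget, and the slowdown of Hard uses auxiliary inputs of zero deployment mass. Theorem 2 concerns a score chosen before the prior and held fixed during the run. Proposition 2 proves no speedup from batching and does not cover arbitrary fixed points of Lloyd's algorithm.

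## A Proofs of the Upper Bounds

In A.1 and A.2 we fix an arbitrary posterior and omit the index $n$. Expectations and variances refer to that posterior.

### A.1 Gain and local variance

**Lemma 1 (Covariance bound).** *Let $\|d\|_\infty\le1$, $z\in\mathcal X_0$, $r\in(0,1]$ and $B=B_r(z)$. Let $\bar f$ be the $\mu$-average over $B$ of $f(x)=d^\top p_\theta^x$, and put $v=\operatorname{Var}\bar f$.*

*(a) $\sup_x\Delta^H(x)\ge c\,\mu(B)\,v^2$.*

*(b) If $d=u_a-u_b$, both actions have gap at most $t$ at $p^z$, and $r\le t$, then $\sup_x\Delta^{V_t}(x)\ge c\,\mu(B)\,v^2/(t+v)$.*

*Proof.* Let $Y$ be a new label at $x$, and put $\xi=d^\top(P_x^{z'}-p^{z'})$. Since $\mathbb E[d_Y\mid\theta]=f(x)$,
$$\operatorname{Cov}(f(x),f(z'))=\mathbb E[d_Y\xi]\le\mathbb E|\xi|.$$
So the average of $\mathbb E|\xi|$ over $(x,z')\in B\times B$ is at least $v$. The gain at $z'$ is the expected Bregman divergence of $P_x^{z'}$ from $p^{z'}$. For $H$ this divergence is at least $\xi^2/(2K)$, and Jensen's inequality gives (a).

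For (b), both gaps are at most $2t$ at $p^{z'}$ when $z'\in B$. The softmax weights $\rho_j\propto\exp(u_j^\top p^{z'}/t)$ therefore satisfy $\rho_a,\rho_b\ge e^{-2}/M$. The divergence of $V_t$ equals $tF(w)$, where
$$w_j=u_j^\top(P_x^{z'}-p^{z'})/t,\qquad F(w)=\log\sum_j\rho_je^{w_j}-\sum_j\rho_jw_j .$$
The function $F$ is convex, vanishes at $0$, and is unchanged by adding a constant to all coordinates. After centering so that $\sum_j\rho_jw_j=0$,
$$F(w)=\log\Big(1+\sum_j\rho_j(e^{w_j}-1-w_j)\Big).$$
Let $\delta=|w_a-w_b|=|\xi|/t$. One of $|w_a|,|w_b|$ is at least $\delta/2$, so $F(w)\ge c\delta^2$ when $\delta\le1$. When $\delta>1$, convexity gives $F(w)\ge\delta F(w/\delta)\ge c\delta$. The divergence is thus at least $c\xi^2/(t+|\xi|)$. This is convex and increasing in $|\xi|$, and Jensen's inequality gives (b). ∎

### A.2 Small gain forces small dispersion

Let $G$ be BEMPS, Hard, Soft or Mix. For the first three, set $\gamma=0$ in (4). Sums over $s$ and $t$ range over $\mathbb T$. Fix $\varepsilon\in\mathbb T$, with $\varepsilon\ge\tau_0$ for Mix, and define
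$$\sigma_t=(\varepsilon^{2+2\kappa}t^\gamma)^{1/(4+\nu)},\qquad S_\chi(s)=\sum_{t\ge s}t^{\alpha-\chi}.$$
Since $2+2\kappa=4+\nu-\gamma$, we have $\sigma_t\le t$ for $t\ge\varepsilon$.

**Lemma 2 (Dispersion at each temperature).** *There is $c_0>0$ such that $\sup_x\Delta^G(x)\le c_0\varepsilon^{2+2\kappa}/N$ implies*
$$\mathcal V^H\le C\sigma_1^2,\tag{5}$$
$$\mathcal V^{V_s}\le C\varepsilon^{1+\kappa}S_\kappa(\varepsilon)\qquad(0\le s<\varepsilon),\tag{6}$$
$$\mathcal V^{V_s}\le C\{s^{\alpha-1}\sigma_s^2+\varepsilon^{1+\kappa}S_\kappa(s)\}\qquad(s\in\mathbb T,\ s\ge\varepsilon).\tag{7}$$
*For $\varepsilon=1$ the bounds need no hypothesis on the gain.*

*Proof.* The last claim holds because these dispersions are uniformly bounded. For the rest, put $\eta=1/(16M)$. At $z\in\mathcal X_0$, let $a^*$ be a best action under $p^z$, let $m_a$ be the gap of $a$ at $p^z$, and put
$$h_a=(u_a-u_{a^*})^\top(p_\theta^z-p^z).$$
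Then $\mathbb Eh_a=0$, and $h_a-m_a$ is the true advantage of $a$ over $a^*$.

*Step 1: variance and tails.* We claim that if $t\in\mathbb T$ and $t\ge\max(\varepsilon,m_a)$, then
$$\operatorname{sd}(h_a)\le2\eta\sigma_t,\qquad \mathbb E(h_a-t/4)_+\le\varepsilon^{1+\kappa}t^{-\kappa}.\tag{8}$$
Take $d=u_a-u_{a^*}$ and $\eta\sigma_t\le r\le t$ in Lemma 1. Use part (a) when $\gamma=0$. For Mix, apply part (b) to the summand $t^{1-\gamma}V_t$. In either case, for small enough $c_0$,
$$\frac{v^2}{1+v/t}\le\tfrac12(\eta\sigma_t)^{4+\nu}r^{-\nu}.$$
The right side is less than $t^2/2$, which forces $v<t$. Hence
$$v\le(\eta\sigma_t)^{2+\nu/2}r^{-\nu/2}.$$
Since $|f(z)-\bar f|\le r$, the choice $r=\eta\sigma_t$ gives the first bound in (8).

For the second, take $r=t/16$, so that $h_a\le\bar f-\mathbb E\bar f+t/8$. The inequality $(x-y)_+\le x^2/(4y)$, valid for $y>0$, gives
$$\mathbb E(h_a-t/4)_+\le2v/t\le\sigma_t^{2+\nu/2}t^{-1-\nu/2}=\varepsilon^{1+\kappa}t^{-\kappa}.$$
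In the same way, Lemma 1(a) with $r=\eta\sigma_1$ shows that each coordinate of $p_\theta^z$ has standard deviation at most $2\eta\sigma_1$. This proves (5).

*Step 2: the margin of the predictive.* For $s\in\mathbb T$ with $s\ge\varepsilon$, let $t_a(s)$ be the least element of $\mathbb T$ that is at least $\max(s,m_a)$. By (8), $\operatorname{sd}(h_b)\le4\eta\max(s,m_b)$ for every $b$. By Chebyshev's inequality, with posterior probability at least $1/2$ we have $|h_b|\le\max(s,m_b)$ for all $b$.

Suppose some $a\ne a^*$ has $m_a\le s$. On that event every true advantage is at most $s$, and those of $a$ and $a^*$ are at least $-2s$. Thus $\operatorname{mar}(p_\theta^z)\le3s$. Averaging Assumption 1(ii) over the posterior gives
$$\mu\{z:m_a\le s\text{ for some }a\ne a^*\}\le2A(3s)^\alpha.$$
Consequently, for every nonnegative function $\Psi$,
$$\int\sum_{a\ne a^*}\Psi(t_a(s))\,d\mu\le C\sum_{t\ge s}t^\alpha\Psi(t).\tag{9}$$

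*Step 3: low temperatures.* The posterior regret at $z$ is at most $\sum_{a\ne a^*}\mathbb E(h_a-m_a)_+$. Let $t=t_a(\varepsilon)$. If $t>\varepsilon$, then $m_a>t/2$, and (8) bounds the summand by $\varepsilon^{1+\kappa}t^{-\kappa}$. If $t=\varepsilon$, (8) bounds it by $5\varepsilon/4$. So (9) proves (6) for $s=0$.

For $0<s<\varepsilon$, use $0\le V_s-V_0\le Ms\,e^{-\operatorname{mar}/s}$. Assumption 1(ii) then gives $\mathcal V^{V_s}\le\mathcal V^{V_0}+Cs^{1+\alpha}$. Since $\varepsilon^{1+\alpha}\le\varepsilon^{1+\kappa}S_\kappa(\varepsilon)$, (6) follows.

*Step 4: high temperatures.* Write $t_a=t_a(s)$ and $\Lambda(w)=s\log\sum_ae^{w_a/s}$. The dispersion at $z$ equals $\mathbb E\Lambda(h-m)-\Lambda(-m)$. Put $h'_a=\min(h_a,t_a/4)$. The partial derivatives of $\Lambda$ lie in $[0,1]$, so
$$\Lambda(h-m)\le\Lambda(h'-m)+\sum_{a\ne a^*}(h_a-t_a/4)_+ .$$

On the segment from $-m$ to $h'-m$, coordinate $a^*$ is zero. The softmax weight of each $a\ne a^*$ there is at most $2e^{-t_a/(4s)}$. This is trivial if $t_a=s$, and otherwise coordinate $a$ is at most $-t_a/4$. The second derivative of $\Lambda$ along the segment is at most $s^{-1}$ times the softmax-weighted sum of the $h_a'^2$.

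The first-order Taylor term has nonpositive mean because $\mathbb Eh'_a\le0$. Also $\mathbb Eh_a'^2\le\operatorname{Var}h_a$. By (8), the dispersion at $z$ is therefore at most
$$\sum_{a\ne a^*}\big\{s^{-1}e^{-t_a/(4s)}\sigma_{t_a}^2+\varepsilon^{1+\kappa}t_a^{-\kappa}\big\}.$$
Apply (9). Since $\sum_{t\ge s}t^\alpha\sigma_t^2e^{-t/(4s)}\le Cs^\alpha\sigma_s^2$, we obtain (7). ∎

Summing these bounds gives $\mathcal V^G\le CW(\varepsilon)$, where
$$W(\varepsilon)=\begin{cases}\varepsilon^2&\text{(BEMPS, Soft)},\\ \varepsilon^2+\lambda\varepsilon^{1+\kappa}S_\kappa(\varepsilon)&\text{(Hard)},\\ \sigma_1^2S_\omega(\varepsilon)+\varepsilon^{1+\kappa}\sum_{t\ge\varepsilon}t^{\alpha-\kappa}\sum_{\tau_0\le s\le t}s^{1-\gamma}&\text{(Mix)}.\end{cases}\tag{10}$$
For Soft we used $\mathcal V^{V_\tau}\le C\mathcal V^H$, which holds because $V_\tau$ has bounded Hessian. The constants do not depend on $\lambda$ for Hard or on $\tau_0$ for Mix. Since $\sigma_1^2=\varepsilon^{4(1+\kappa)/(4+\nu)}$, the ratio $W(\varepsilon)/\varepsilon^{1+\kappa}$ is nonincreasing in $\varepsilon$ in all cases.

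### A.3 Label complexity

**Lemma 3 (Number of rounds).** *If $k\ge CW(\varepsilon)\varepsilon^{-2-2\kappa}$, then $R_n\le C\varepsilon^{1+\kappa}S_\kappa(\varepsilon)$ and $\mathbb E\mathcal V_n^G\le CW(\varepsilon)$.*

*Proof.* Put $g_\circ=c_0\varepsilon^{2+2\kappa}/N$, and consider a posterior with maximal gain $g$. Let $\varepsilon'\ge\varepsilon$ be the least scale in $\mathbb T$ at which the hypothesis of Lemma 2 holds, or $1$ if there is none. Then $(\varepsilon'/\varepsilon)^{1+\kappa}\le C(1+\sqrt{g/g_\circ})$. Lemma 2 at scale $\varepsilon'$, together with the monotonicity of $S_\kappa$ and of $W(\varepsilon)/\varepsilon^{1+\kappa}$, gives
$$\mathcal V^G\le W'(1+\sqrt{g/g_\circ}),\qquad \mathcal V^{V_0}\le C\varepsilon^{1+\kappa}S_\kappa(\varepsilon)(1+\sqrt{g/g_\circ}),\tag{11}$$
where $W'=CW(\varepsilon)$.

Let $v_j=\mathbb E\mathcal V_j^G$ and $g_j=\mathbb E\sup_x\Delta_j^G(x)$. By Jensen's inequality, (11) holds in expectation with $g_j$ in place of $g$. Both $v_j$ and $R_j$ are nonincreasing, so it suffices to find $j<n$ with $g_j\le g_\circ$.

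Suppose there is none. Then (1) and (11) give, for $j<n$,
$$v_j-v_{j+1}\ge\beta g_j\ge\beta g_\circ\max\{1,\ v_j^2/(4W'^2)\}.$$
Let $i=\lfloor n/2\rfloor$. Summing over $i\le j<n$ gives $v_i\ge\beta g_\circ i$. For $j<i$ we have $1/v_{j+1}-1/v_j\ge\beta g_\circ/(4W'^2)$, so $v_i\le4W'^2/(\beta g_\circ i)$. Hence $i\le2W'/(\beta g_\circ)$, which contradicts the hypothesis on $k$ when its constant is large. ∎

*Proof of the upper bounds in Theorem 1.* Since $R_n\le1$, we may assume that $k$ is large. Here $\kappa=1+\nu/2$, and for $\alpha\ne\kappa$,
$$\varepsilon^{1+\kappa}S_\kappa(\varepsilon)\le C\varepsilon^{1+\min(\alpha,\kappa)}.$$
By Lemma 3, BEMPS and Soft reach this regret once $k\ge C\varepsilon^{-2-\nu}$. Hard reaches it once
$$k\ge C\big(\varepsilon^{-2-\nu}+\lambda\varepsilon^{\min(\alpha,\kappa)-3-\nu}\big).$$
Taking the least admissible $\varepsilon\in\mathbb T$ gives the stated exponents and (2). ∎

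*Proof of Corollary 1.* Take $\alpha=0$. Then $W(\varepsilon)\to0$ as $\varepsilon\to0$, so $\mathbb E\mathcal V_n^G\to0$. By (1), $\mathcal V_n^G$ is a nonnegative supermartingale, so it tends to zero almost surely.

Each $p_n^z$ is a bounded martingale, and $\mathbb E\int\|p_n^z-p_\theta^z\|_2^2\,d\mu=2\mathbb E\mathcal V_n^H\to0$. Its limit is therefore $p_\theta^z$, almost surely for $\mu$-almost every $z$. Divergence and regret are at most $C\|p_n^z-p_\theta^z\|_1$, and a unique Bayes action remains optimal in a neighborhood of $p_\theta^z$. Conditioning on an event of probability $\pi(\theta^\star)>0$ gives the last assertion. ∎

*Proof of the upper bound in Theorem 3.* If $\gamma>1$, take $\tau_0=\varepsilon$; the double sum in (10) is then at most $C\varepsilon^{1-\gamma}S_\kappa(\varepsilon)$. If $\gamma<1$, take any $\tau_0\le\varepsilon$; the double sum is then at most $CS_{\kappa+\gamma-1}(\varepsilon)$.

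Both $\kappa$ and $\kappa+\gamma-1=(\nu+\gamma)/2$ are at least $\omega$. For $\chi\ge\omega$ we have $S_\chi(\varepsilon)\le\varepsilon^{\omega-\chi}S_\omega(\varepsilon)$. Since $\sigma_1^2=\varepsilon^{2-\gamma+\omega}$, both cases give $W(\varepsilon)\le C\varepsilon^{2-\gamma+\omega}S_\omega(\varepsilon)$. Lemma 3 becomes
$$k\ge C\varepsilon^{\omega-2-\nu}S_\omega(\varepsilon)\quad\Longrightarrow\quad R_n\le C\varepsilon^{1+\kappa}S_\kappa(\varepsilon).$$
If $\alpha<\omega$, this gives regret $C\varepsilon^{1+\alpha}$ once $k\ge C\varepsilon^{\alpha-2-\nu}$. If $\alpha>\kappa$, both sums are bounded, and the exponent is $(1+\kappa)/(2+\nu-\omega)=e_\star$. ∎

## B Proofs of the Lower Bounds

### B.1 Coins and stalling

**A segment across a decision boundary.** Some two Bayes regions share a facet that meets the interior of the simplex. At a generic point $q^\circ$ of this facet, no third action is optimal. Indeed, among three affine functions that agree on a hyperplane, one is a convex combination of the others and is never uniquely optimal.

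Choose a short transversal direction $\dot q$ with $\sum_y\dot q_y=0$ and $\|\dot q\|_1\le1$, and put $q(s)=q^\circ+s\dot q$ for $|s|\le1$. If $\dot q$ is short enough, all coordinates of $q(s)$ are bounded below, and for some $\ell>0$,
$$\operatorname{mar}(q(s))=\ell|s|,\qquad V_0(q(s))=\ell|s|/2+\text{an affine function of }s .$$
We assume $A\ge(4/\ell)^\alpha$. Put $\phi(s)=G(q(s))$ and
$$D_h(m)=\phi(m+h)+\phi(m-h)-2\phi(m).$$
By convexity, $D_h(m)$ is nondecreasing in $h$.

**Coins.** A *coin* is an input $x$ with label distribution $q(s_x)$, where $s_x$ takes two values. Their difference is its *spread*. Different coins have independent parameters, and these stay independent under the posterior.

If $s_x$ has posterior mean $m$ and variance $v$, Bayes' rule shows that label $y$ moves the mean by $v\dot q_y/q_y(m)$. So there are constants $c_1\le1\le C_1$ such that the move is at most $C_1v$ in size, and in each direction it is at least $c_1v$ with probability at least $c_1$. Subtracting a supporting line of $\phi$ at $m$ gives
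$$c_1\mu(x)D_{c_1v}(m)\le\Delta^G(x)\le\mu(x)D_{C_1v}(m),\tag{12}$$
provided $m\pm C_1v\in[-1,1]$. These constants do not depend on $G$.

Draw in advance an infinite label sequence for each input, and let queries read it in order.

**Lemma 4 (Stalling).** *Consider $L$ inputs, each declared active or inactive according to the labels read from its own sequence. Suppose each has probability at least $15/16$ of being active after $j$ labels for all $0\le j\le T$. Then with probability at least $3/4$, under every policy, at least $L/4$ inputs are active at every time up to $LT/2$.*

*Proof.* By Markov's inequality, with probability at least $3/4$ at most $L/4$ sequences fail the condition. By time $LT/2$, at most $L/2$ inputs have received more than $T$ queries. ∎

Call a coin with equally likely values *fair*, and declare it active when its posterior weights lie in $[1/4,3/4]$. If its spread is $d$, each weight is a martingale with increments at most $C_1d/4$. By Kolmogorov's inequality, Lemma 4 applies with $T=(4C_1d)^{-2}$.

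**The sink.** Let $\sigma=c_2k^{-1/(2+\nu)}\le1/8$. The *sink* consists of $\lfloor N(2\sigma)^{-\nu}/4\rfloor$ fair coins with values $\frac12\pm\sigma$, sharing mass $1/4$ equally. Assumption 1(i) holds at these coins: a coin's own mass suffices for $r\le2\sigma$, and larger balls contain the whole sink.

For small $c_2$ we have $LT/2\ge n$. So with probability at least $3/4$, in each of the first $n$ rounds some sink coin has
$$\mu(x)\ge\sigma^\nu/N,\qquad v\ge3\sigma^2/4,\qquad m\in[3/8,5/8].\tag{13}$$

In each model below, the unassigned mass is at least $1/4$. It is placed on one input with known distribution $q(1)$.

### B.2 The universal barrier

*Proof of Theorem 2.* Let $h=c_3\sigma^{2+\nu/2}$ and $J=\lfloor3c_1\sigma^2/(4h)\rfloor$. Choose $c_3$ small enough that $\beta c_1\sigma^\nu J^2>2$. This choice does not depend on $G$. Define
$$\delta=\min\{D_h(m):[m-h,m+h]\subseteq[1/4,3/4]\}.$$
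By continuity and strict convexity, the minimum is attained at some $m_0$ and is positive.

The model contains the sink and $\lfloor N/4\rfloor$ *target* coins that share mass $1/4$ equally. Each target has value $-1$ with probability $w=h/(4C_1)$, and value $(m_0+w)/(1-w)$ otherwise. For large $k$, the second value lies in $[1/4,1]$. Each target has mass between $1/N$ and $2/N$, and every input has $|s|\ge1/4$. So Assumption 1 holds for every $\alpha$.

An unqueried target has mean $m_0$ and variance at most $4w=h/C_1$. By (12), its gain is at most $2\delta/N$. For a sink coin satisfying (13), the interval $[m-Jh,m+Jh]$ lies in $[1/4,3/4]$, and
$$D_{Jh}(m)=\sum_{|i|<J}(J-|i|)\,D_h(m+ih)\ge J^2\delta .$$
By (12), its gain is at least $c_1\sigma^\nu J^2\delta/N>2\delta/(\beta N)$.

Thus, with probability at least $3/4$, a greedy policy queries no target in $n$ rounds. Each target then retains posterior regret $\ell w$. Therefore
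$$R_n\ge\tfrac{3}{16}\ell w\ge c\,\sigma^{2+\nu/2}\ge c\,k^{-e_\star}.\qquad∎$$

### B.3 Inputs near the boundary

Let $\varepsilon\in\mathbb T$ be small, with $\varepsilon\ge1/k$. Every choice below meets both requirements when $k$ is large. The condition $N\ge Ck^{(\alpha-\nu)_+}$ then gives
$$Nr^{\alpha-\nu}\ge C\qquad(\varepsilon\le r\le1).\tag{14}$$

The *boundary block* consists of $L=\lfloor N\varepsilon^\alpha(2\varepsilon)^{-\nu}/4\rfloor$ coins with values $\pm\varepsilon$, sharing mass $\varepsilon^\alpha/4$ equally. Each has mass between $(2\varepsilon)^\nu/N$ and twice that. We also add known inputs $q(t)$ for $t\in\mathbb T$ with $t\ge\varepsilon$. Their masses are chosen so that those at positions at most $t$ have total mass $t^\alpha/4$. The input at $t$ then has mass either zero or at least $ct^\alpha$.

To check Assumption 1(i), consider a known input of positive mass at $t$, or a coin, for which put $t=\varepsilon$. By (14), its own mass suffices when $r\le2t$. When $r>2t$, its ball contains all known inputs at positions at most $r/2$. These have mass at least $(r/4)^\alpha/4\ge r^\nu/N$.

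For (ii), the mass with $|s|\le t$ is at most $t^\alpha/2$ when $t<1/4$, and at most $1\le(4t)^\alpha$ otherwise. Both checks remain valid when the sink is added.

*Proof of the lower bound in Theorem 3.* For $\alpha>\alpha_\star$, use Theorem 2. For $\alpha\le\alpha_\star$, note that $2+\nu-\alpha\ge3/2$. Make the boundary coins fair, and take $\varepsilon$ of order $k^{-1/(2+\nu-\alpha)}$ with a small constant. The horizon in Lemma 4 is then at least $cN\varepsilon^{\alpha-\nu-2}\ge n$. An active coin has posterior regret at least $\ell\varepsilon/4$. Hence every policy has $R_n\ge c\varepsilon^{1+\alpha}$. ∎

*Proof of the lower bounds in Theorem 1.* Theorem 2 supplies the exponent $e_\star$. For the remaining bounds, give each boundary coin prior probability $1/4$ of the value $-\varepsilon$. For every permitted base and each of the three potentials,
$$ch^2\le D_h(m)\le Ch^2\qquad\text{when }[m-h,m+h]\subseteq(0,1].$$
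For Hard these constants do not depend on $\lambda$, because $V_0$ is affine there. A boundary coin whose weight on $-\varepsilon$ is at most $1/4$ has $m\ge\varepsilon/2$ and $v\le\varepsilon^2$. For small $\varepsilon$, (12) gives
$$\Delta^G(x)\le C\mu(x)\varepsilon^4.\tag{15}$$

*The exponent $(1+\alpha)/(2+\nu)$.* Add the sink. A coin satisfying (13) has gain at least $c\sigma^{4+\nu}/N$, while (15) is at most $C\varepsilon^{4+\nu}/N$. Take $\varepsilon$ of order $\sigma$ with a small enough constant. With probability at least $3/4$, no boundary coin is queried. Hence
$$R_n\ge c\varepsilon^{1+\alpha}\ge ck^{-(1+\alpha)/(2+\nu)}.$$

*The additional bound for Hard when $\alpha<1$.* Omit the sink. For each boundary coin $x$, add a *test* input of zero deployment mass. If $s_x=\varepsilon$, the test returns label 1. If $s_x=-\varepsilon$, it returns label 2 with probability $\rho$ and label 1 otherwise. Set $\rho=C_2\varepsilon^3/\lambda$, and suppose for now that $\rho\le1/4$.

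Let $T=1/(4\rho)$. Declare a test active if it has been queried at most $T$ times and has returned only label 1. The probability of label 2 among its first $T$ labels is at most $\rho T/4=1/16$, so Lemma 4 applies.

Suppose no boundary coin has yet been queried directly. Then each coin is either known or has weight at most $1/4$ on $-\varepsilon$, so (15) holds for all of them. A coin with an active test has weight at least $\frac14(1-\rho)^T\ge\frac3{16}$ on $-\varepsilon$.

That test returns label 2 with probability at least $3\rho/16$, and this label reveals that the current action has regret $\ell\varepsilon$. Its gain is therefore at least
$$\tfrac3{16}\lambda\mu(x)\rho\ell\varepsilon=\tfrac3{16}C_2\ell\,\mu(x)\varepsilon^4 .$$
For large $C_2$, this exceeds $1/\beta$ times the bound (15).

By induction, on the event of Lemma 4 no boundary coin is queried before time $LT/2\ge c\lambda N\varepsilon^{\alpha-\nu-3}$. Until then, at least $L/4$ coins have posterior regret at least $3\ell\varepsilon/16$. Take $\varepsilon$ of order $(\lambda/k)^{1/(3+\nu-\alpha)}$ with a small constant. Then $LT/2\ge n$ and $R_n\ge c\varepsilon^{1+\alpha}$.

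For fixed $\lambda$, the requirement $\rho\le1/4$ holds for large $k$. For (2), this construction is needed only when the second term dominates. In that case $\varepsilon\ge ck^{-1/(2+\nu)}$ and $\lambda\ge c\varepsilon^{1-\alpha}$, so $\rho\le C\varepsilon^2\le1/4$ uniformly in $\lambda\le1$. ∎

## C Unrestricted Policies and Batches

### C.1 Elimination

*Proof of Proposition 1.* Use the pseudometric $\sup_\theta\|p_\theta^x-p_\theta^z\|_1$. Initially all of $\mathcal X_0$ is undecided. For $r=1,\frac12,\dots,\varepsilon$:

1. Choose a maximal set of undecided inputs with pairwise distances greater than $r$.
2. Query each of them $\lceil Cr^{-2}\log n\rceil$ times.
3. Give each undecided input the empirical label distribution of a chosen point within distance $r$.
4. If the estimated margin exceeds $2r$, assign the estimated best action.

At the end, assign the estimated best action to all remaining inputs. Stop early if the budget runs out.

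By Hoeffding's inequality, all empirical distributions are accurate to $r$ in $\|\cdot\|_1$, except with probability $n^{-C'}$. The exponent $C'$ can be made as large as needed. On the accurate event, actions assigned in step 4 are optimal, and inputs left undecided at level $r$ have true margin at most $4r$.

At level $r$, the balls of radius $r/2$ around the chosen points are disjoint and lie in $\{\operatorname{mar}\le9r\}$. So there are at most $CNr^{\alpha-\nu}$ chosen points. The total number of labels is at most $CN\varepsilon^{\alpha-2-\nu}\log n$, and the regret is at most $2\varepsilon A(4\varepsilon)^\alpha$.

Take the least $\varepsilon\in\mathbb T$ that the budget permits; if there is none, the claim is trivial. The posterior Bayes action based on the same labels has no larger expected regret. ∎

### C.2 Diversified batches

*Proof of Proposition 2.* Write $E_x$ for the embedding of $x$. Its coordinates are nonnegative, so
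$$\|E_x\|_2/\sqrt N\le\Delta^G(x)\le\|E_x\|_2 .$$
Let $\xi_1$ be a centroid of greatest norm. Nonnegativity also gives $\|\xi_1\|_2\ge\max_x\|E_x\|_2/P$. We claim that every member $E$ of its cluster has $\|E\|_2\ge\|\xi_1\|_2/(2P)$.

This is clear for a singleton. Otherwise let the cluster have size $n_1\ge2$, and take another cluster, of size $n_2$ and with centroid $\xi_2$. Moving $E$ there changes the objective by
$$\frac{n_2}{n_2+1}\|E-\xi_2\|_2^2-\frac{n_1}{n_1-1}\|E-\xi_1\|_2^2,$$
which is nonnegative by stability. Hence
$$\|\xi_1\|_2-\|E\|_2\le\|E-\xi_1\|_2\le(1-1/P)\|E-\xi_2\|_2\le(1-1/P)(\|\xi_1\|_2+\|E\|_2).$$
This proves the claim, and with it the bound on the gain of the selected member.

By Jensen's inequality, the other labels in the batch cannot increase expected dispersion. So (1) holds as an upper bound, with $x_n$ equal to that member. This inequality is all that Lemma 3 and Corollary 1 require.

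For $b=1$, take one uncertain coin and two inputs with known label distributions. The embeddings are $E\ne0$, $0$ and $0$. The centroid $E/3$ is nearest to a known input, so the posterior never changes. ∎
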